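# Optimal Estimation of the Odds Ratio in Randomized Experiments, over All Designs and for Every Set of Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an experiment can estimate the common log odds ratio $\beta$ that underlies the Cochran–Mantel–Haenszel test. The baseline log odds is an unknown function, of Hölder smoothness $s$, of $p$ fixed covariates. Let $\delta_i$ be the worst-case error in interpolating such a function at subject $i$ from the other subjects. For every sample size, covariate configuration and $s$, the best root mean squared error and the shortest valid confidence interval are of order
$$\min_k\{k^{-1/2}+|\beta|\,\delta_{(k)}^2\}.$$
The lower bound covers all estimators and all designs, including response-adaptive ones. A generalized Mantel–Haenszel estimator attains it under any block design, and a weighted version is asymptotically efficient when $p<4s$. In contrast, with five or more continuous covariates, intervals around the classical Mantel–Haenszel estimator have worst-case coverage tending to zero under every block design. The proof rests on Fefferman's finiteness theorem for smooth interpolation.

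## 1 Background

An experimenter holds a list of $2n$ *subjects*, each described by $p$ *covariates* $\boldsymbol x_i$ that are known in advance and treated as fixed. Each subject is to receive treatment or control and will then show a binary *outcome*. The rule that produces the *allocation* $\boldsymbol w\in\{-1,+1\}^{2n}$ is the *design*. A *block design* splits the subjects into $B$ blocks of equal even size and treats a random half of each. Its extremes are balanced complete randomization ($B=1$) and pairwise matching (PM, $B=n$; Greevy et al., 2004). The customary analysis consists of the test of Cochran (1954) and Mantel and Haenszel (1959), the CMHT, together with the Mantel–Haenszel (MH) estimator of the common odds ratio.

Azriel, Kapelner and Krieger (2025) showed that a block design maximizes the local power of the CMHT when the variation of risk within blocks vanishes. PM achieves this for Lipschitz risk functions, and they recommend it when there are many covariates. They leave open the mean squared error of odds ratio estimators and the coverage of confidence intervals, and they expect the same design to be optimal for both. This paper answers that question.

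Estimation is harder than testing because the odds ratio is not collapsible. Pooling subjects with different risks pulls it toward one, even under randomization (Gail, Wieand and Piantadosi, 1984). The design theory for average effects (Bai, 2022; Cytrynbaum, 2026; Azriel, Krieger and Kapelner, 2026) meets no such bias. Classical MH theory assumes it away by taking strata to be homogeneous (Breslow, 1981). Semiparametric methods give root-$n$ estimators when the baseline risk can be estimated well enough (Mammen and van de Geer, 1997; Tchetgen Tchetgen, Robins and Rotnitzky, 2010), which by the usual $n^{-1/4}$ criterion means $p<2s$. Honoré and Powell (2005) apply conditional logistic likelihoods to close pairs.

The closest results concern the residual variance in nonparametric regression.

- On a regular grid its minimax rate is $n^{-1/2}+n^{-2s/p}$ (Wang et al., 2008; Cai, Levine and Wang, 2009).
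- For random covariates and $s\le1$, close pairs improve the second term to $n^{-4s/(p+4s)}$ (Robins et al., 2008; Shen et al., 2020).
- For $s>1$ there are two 2026 preprints, which we cite from memory. Aronow and Lopatto show that this last rate is unattainable when the covariate density is rough. Dobriban, Mukherjee, Robins and Wang reach $n^{-2(s+1)/(p+4)}$ by correcting close pairs with local polynomials.

We do not claim these exponents as new. From this literature we also borrow quadratic bias corrections and the device of hiding random bumps in the noise.

Each of those results concerns a particular way of generating covariates. We give one formula for the odds ratio that is valid for *every* finite set of covariates and is optimized over all designs. The same argument settles the variance problem for every fixed set of covariates. Section 2 gives the model, Section 3 the main theorem, Section 4 the resulting rates and Section 5 a discussion. All proofs are in the Supporting Information.

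## 2 Problem Setup

Put $N:=2n$. The potential outcomes $Y_{T,i}\sim\text{Bernoulli}(p_{T,i})$ and $Y_{C,i}\sim\text{Bernoulli}(p_{C,i})$ are independent, with
$$\operatorname{logit}p_{T,i}=f(\boldsymbol x_i)+\beta/2,\qquad \operatorname{logit}p_{C,i}=f(\boldsymbol x_i)-\beta/2. \tag{1}$$
We observe $Y_i=Y_{T,i}$ if $W_i=+1$ and $Y_i=Y_{C,i}$ if $W_i=-1$. Write $q_{T,i}:=1-p_{T,i}$, $q_{C,i}:=1-p_{C,i}$ and $\psi:=e^\beta$. Then $p_{T,i}q_{C,i}=\psi\,q_{T,i}p_{C,i}$ for all $i$.

Fix $s>0$ and let $\ell:=\lceil s\rceil-1$. For $g:\mathbb R^p\to\mathbb R$, let $\|g\|_s$ be the smallest number that bounds all partial derivatives of orders $0,\dots,\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Thus $s=1$ is the Lipschitz case. For a fixed $L\ge1$ the parameter space is
$$\Theta:=\{(f,\beta):\|f\|_s\le L,\ |\beta|\le L\}.$$

A general *design* repeatedly picks an unused subject and an arm. It may use the covariates, auxiliary randomness and all outcomes seen so far, and it may stop early.

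For a block design, $n_B:=N/B$ is the block size and $\boldsymbol\Sigma_B$ is the covariance matrix of $\boldsymbol W$. This matrix has unit diagonal, entries $-1/(n_B-1)$ within blocks and zeros elsewhere. Let $n_{T,1_b}$ count the treated subjects of block $b$ with outcome 1, and define the other cell counts likewise. The MH estimator is
$$\hat\psi_{MH}:=\frac{\sum_b n_{T,1_b}\,n_{C,0_b}/n_B}{\sum_b n_{T,0_b}\,n_{C,1_b}/n_B}. \tag{2}$$

We generalize (2) so that subjects in different blocks can be compared. After allocation, pair the treated with the controls uniformly at random inside each block, and call the two members of a pair *partners*. Given this pairing, $\boldsymbol W$ follows PM. Let $d_{ij}=2$ for partners and $d_{ij}=4$ otherwise. For a symmetric $N\times N$ matrix $\boldsymbol M$, put
$$R(\boldsymbol M):=-\sum_{i:W_i=1}\ \sum_{j:W_j=-1} d_{ij}M_{ij}Y_i(1-Y_j),\qquad S(\boldsymbol M):=-\sum_{i:W_i=1}\ \sum_{j:W_j=-1} d_{ij}M_{ij}(1-Y_i)Y_j .$$
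The *generalized MH estimator* is $R(\boldsymbol M)/S(\boldsymbol M)$. Under PM, the choice $\boldsymbol M=\boldsymbol\Sigma_B$ returns (2). Section A.1 shows that whenever $\boldsymbol M\boldsymbol 1=\boldsymbol 0$,
$$\mathbb E[R(\boldsymbol M)-\psi S(\boldsymbol M)]=-(\psi-1)\,\boldsymbol p_T^\top\boldsymbol M\boldsymbol p_C . \tag{3}$$
For $\boldsymbol M=\boldsymbol\Sigma_B$, this bilinear form has the same order as the within-block variation that governs the power of the CMHT. In estimation that variation acts as a bias.

## 3 Main result

Define the *interpolation error* of subject $i$ as
$$\delta_i:=\sup\{g(\boldsymbol x_i):\ \|g\|_s\le1,\ g(\boldsymbol x_j)=0\text{ for all }j\ne i\}\in[0,1].$$
It measures how much of subject $i$'s baseline is left undetermined by the baselines of everyone else. For $s\le1$ it equals $\min(1,r_i^s)$, where $r_i$ is the distance from $\boldsymbol x_i$ to its nearest neighbor. Order these errors as $\delta_{(1)}\le\dots\le\delta_{(N)}$ and set
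$$\rho(b):=\min_{1\le k\le N}\left\{\frac1{\sqrt k}+b\,\delta_{(k)}^2\right\},\qquad b\ge0 .$$
Fix $\alpha\in(0,1/2)$. An interval is *valid* if it covers $\beta$ with probability at least $1-\alpha$ throughout $\Theta$.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $(s,p,L,\alpha)$, such that the following hold for every $n$ and all $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^p$.*

*(i) Under any block design there are an estimator $\hat\beta$ and a valid interval $\hat I$ such that, at every $(f,\beta)\in\Theta$,*
$$\mathbb E(\hat\beta-\beta)^2\le C\rho(|\beta|)^2\qquad\text{and}\qquad\mathbb E\,\mathrm{length}(\hat I)\le C\rho(|\beta|).$$

*(ii) Take any design and any $(f_0,\beta_0)$ with $\|f_0\|_s\le L/2$ and $|\beta_0|\le L/2$. Put $\rho_0:=\rho(|\beta_0|)$. Every valid interval has expected length at least $c\rho_0$ at $(f_0,\beta_0)$. Every estimator has mean squared error at least $c\rho_0^2$ at some $(f,\beta)\in\Theta$ with $|\beta-\beta_0|\le\rho_0$.*

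*(iii) If the allocation is a nonrandom vector, then (ii) also holds with $\rho_0:=\min_k\{k^{-1/2}+\delta_{(k)}\}$.*

*For $s\le1$ the constants depend only on $(L,\alpha)$, and the covariates may lie in any metric space.*

The proof is in Section A.2. Its main difficulty is that $\delta_i$ is defined one subject at a time, whereas both bounds involve many subjects at once. The lower bound must perturb all poorly interpolated subjects independently. The upper bound needs many orthogonal contrasts that nearly annihilate every smooth function. For $s>1$ and irregular covariates neither is evident, and we obtain both from the finiteness theorem of Fefferman (2005a,b).

The theorem separates testing from estimation. For $|\beta|=O(n^{-1/2})$ we have $\rho(|\beta|)\asymp n^{-1/2}$ whatever the covariates. This is the regime of local power. For fixed $\beta\neq0$, the root-$n$ rate is attainable exactly when a nonvanishing fraction of the subjects have $\delta_i=O(n^{-1/4})$. The bound on interval length is pointwise, so it applies even when the true baseline is constant.

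Part (iii) shows what randomization gains. It replaces $\delta_{(k)}$ by $|\beta|\delta_{(k)}^2$, and by (ii) no design improves on that order. We close the section with three consequences, proved in Section A.3.

**Remark 3.1 (an explicit procedure).** Let $s\le1$. Repeatedly pair the two closest unpaired subjects, and randomize within pairs. Compute (2) from the first $\lceil k/6\rceil$ pairs only, and truncate it to $[e^{-L},e^L]$. Its logarithm has root mean squared error at most $C(k^{-1/2}+|\beta|\delta_{(k)}^2)$. The optimal rate is therefore attained by discarding the badly matched pairs.

**Remark 3.2 (whom to enroll).** If only $2n_0$ of the $2n$ listed subjects can be enrolled, the optimal order becomes $n_0^{-1/2}+\rho(|\beta|)$. It is attained by enrolling the subjects with the smallest $\delta_i$, together with the few subjects that interpolate each of them.

**Remark 3.3 (continuous outcomes).** Let $Y_i=f(\boldsymbol x_i)+\varepsilon_i$, where $\|f\|_s\le L$ and the errors are iid with an unknown law of mean zero and fourth moment at most 10. For every fixed set of covariates, the minimax root mean squared error for $\operatorname{Var}(\varepsilon_1)$ is of order $\rho(1)$.

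## 4 Rates

In this section the covariates lie in $[0,1]^p$, and $n\to\infty$ with $s$ and $p$ fixed.

### 4.1 Few Covariates

When $p<4s$ we can also attain the best constant. Partition $[0,1]^p$ into equal dyadic *small cubes*, whose number is of order $N/\log N$. Partition it also into equal dyadic *large cubes*, whose number is of order $N^{1/4}$. Let $\boldsymbol P$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that agree with a polynomial of degree at most $\ell$ on each small cube.

For a large cube $G$ that holds $N_G\ge1$ subjects, let $\boldsymbol M_G$ be $\boldsymbol I-\boldsymbol P$ with the rows and columns outside $G$ set to zero. Estimate the average treatment and control risks in $G$ by $N_G^{-1}\sum_{i\in G}(1\pm W_i)Y_i$, truncated so that their logits lie in $[-2L,2L]$. Let $\hat\omega_G$ be the value at these two estimates of
$$\omega(u,v):=\frac{u(1-v)}{u(1-u)+v(1-v)}.$$
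Define
$$\hat\beta_*:=\log\frac{\sum_G\hat\omega_GR(\boldsymbol M_G)}{\sum_G\hat\omega_GS(\boldsymbol M_G)},\qquad \hat{\mathcal I}:=\frac12\sum_G\hat\omega_GS(\boldsymbol M_G),\qquad \mathcal I:=\frac12\sum_{i=1}^N\left(\frac1{p_{T,i}q_{T,i}}+\frac1{p_{C,i}q_{C,i}}\right)^{-1}.$$

**Theorem 4.1.** *Let $p<4s$ and $(f,\beta)\in\Theta$. For any sequence of covariate sets and block designs,*
$$\sqrt{\mathcal I}\,(\hat\beta_*-\beta)\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\hat{\mathcal I}/\mathcal I\xrightarrow{P}1 .$$
*At interior points of $\Theta$, $\mathcal I$ is the Fisher information for $\beta$ in a one-dimensional submodel, under every nonadaptive design that treats each subject with probability $1/2$. In this sense $\hat\beta_*$ is efficient.*

No condition is placed on how the covariates are spread. For comparison, the MH estimator under PM is inefficient at every $\beta\ne0$, even with perfect matches (Breslow, 1981).

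### 4.2 Many Covariates

When $p>4s$, the arrangement of the covariates changes the exponent. Put $s_1:=\min(s,1)$.

**Theorem 4.2.** *(a) For every set of covariates, $\rho(b)\le C(n^{-1/2}+b\,n^{-2s/p})$. A regular grid attains this order.*

*(b) Let the covariates be drawn independently from a density on $[0,1]^p$ that is bounded above and away from zero. For fixed $b>0$, the exact order in probability of $\rho(b)$ is*
$$n^{-1/2}+n^{-2(s+s_1)/(p+4s_1)} .$$

In (b), as everywhere in this paper, the worst $f$ is chosen after the covariates are fixed.

The classical estimator is much slower. Let $\bar r^2:=N^{-1}\sum_i r_i^2$ be the mean squared nearest-neighbor distance.

**Theorem 4.3.** *Fix $\beta>0$. For every set of covariates and every block design, one of the $p$ linear baselines $f(\boldsymbol x)=x^{(l)}$ gives*
$$\mathbb P\big(\log\hat\psi_{MH}\le\beta-c\,\bar r^2\big)\ge1-\frac{C}{n\,\bar r^4},$$
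*where $c,C>0$ depend only on $\beta$ and $p$. For covariates as in Theorem 4.2(b) and $p\ge5$, intervals $\log\hat\psi_{MH}\pm O_P(n^{-1/2})$ therefore have worst-case coverage tending to zero.*

This failure occurs in an ordinary linear logistic model. The bias points toward no effect, which is the unsafe direction in a non-inferiority trial.

For example, take $p=12$ random covariates. Under any block design the worst-case error of the MH estimator is at least of order $n^{-1/6}$. The optimal error is $n^{-1/4}$ for $s=1$, $n^{-3/8}$ for $s=2$ and $n^{-1/2}$ for $s\ge3$.

## 5 Discussion

The expectation of Azriel, Kapelner and Krieger (2025) is right in one respect. The within-block variation that controls the power of the CMHT also controls the bias of the MH estimator. However, with five or more continuous covariates no block design makes that bias negligible. Once the estimator may compare subjects across blocks, every block design is rate optimal, and every block design is efficient when $p<4s$. The attainable rate is then set by which subjects are available, through their interpolation errors.

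The results have limits. Theorem 3.1 is sharp only up to constants. For $s>1$ these inherit the very large constants of the finiteness theorem, although the procedures of Remark 3.1 and Theorem 4.1 do not use that theorem. We have run no simulations. We assume a common odds ratio and known $s$ and $L$. By part (ii), valid intervals cannot adapt to extra smoothness, but the cost of adaptation for point estimators remains open. So does the corresponding formula for other links such as the probit, because (3) uses the fact that a constant odds ratio is a bilinear constraint on $(p_T,p_C)$.

## References

- Aronow, P. M. and Lopatto, P. (2026). Preprint on Robins's problem of variance estimation under random design. Cited from memory.
- Azriel, D., Kapelner, A. and Krieger, A. M. (2025). Block designs that provide optimal power in the Cochran–Mantel–Haenszel test. arXiv:2507.08125.
- Azriel, D., Krieger, A. M. and Kapelner, A. (2026). Optimal designs with robust inference for binary treatment effects. arXiv:2607.05768.
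- Bai, Y. (2022). Optimality of matched-pair designs in randomized controlled trials. *American Economic Review* 112, 3911–3940.
- Breslow, N. (1981). Odds ratio estimators when the data are sparse. *Biometrika* 68, 73–84.
- Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis* 100, 126–136.
- Cochran, W. G. (1954). Some methods for strengthening the common $\chi^2$ tests. *Biometrics* 10, 417–451.
- Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
- Dobriban, Mukherjee, Robins and Wang (2026). Preprint on two-scale variance estimation in random-design regression. Cited from memory.
- Fefferman, C. (2005a). A sharp form of Whitney's extension theorem. *Annals of Mathematics* 161, 509–577.
- Fefferman, C. (2005b). A generalized sharp Whitney theorem for jets. *Revista Matemática Iberoamericana* 21, 577–688.
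- Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.
- Greevy, R., Lu, B., Silber, J. H. and Rosenbaum, P. (2004). Optimal multivariate matching before randomization. *Biostatistics* 5, 263–275.
- Honoré, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.
- Mammen, E. and van de Geer, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Annals of Statistics* 25, 1014–1035.
- Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* 22, 719–748.
- McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 837–842.
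- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.
- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.
- Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97, 171–180.
- Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.

---

# Supporting Information

Constants $c,C$ may change from line to line, and $|\cdot|$ is the Euclidean norm. For a function $g$, write $\boldsymbol g:=(g(\boldsymbol x_i))_{i\le N}$.

On $\Theta$ all risks are bounded away from 0 and 1. By the chain rule, the risk functions $\operatorname{logit}^{-1}(f\pm\beta/2)$ have $\|\cdot\|_s\le C$. For $s\le1$ this constant depends only on $L$. All calculations with $R$ and $S$ are conditional on the pairing, and the bounds are uniform in it.

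## A.1 Moments of the Generalized Statistic

Define
$$a_i:=(1+W_i)Y_i,\quad z_i:=(1-W_i)(1-Y_i),\quad a_i':=(1+W_i)(1-Y_i),\quad z_i':=(1-W_i)Y_i .$$
Their means are $p_{T,i}$, $q_{C,i}$, $q_{T,i}$ and $p_{C,i}$. A tilde denotes centering.

**Lemma A.1.** *For any nonrandom symmetric $\boldsymbol M$,*
$$R-\mathbb ER=-\tilde{\boldsymbol a}^\top\boldsymbol M\boldsymbol q_C-\boldsymbol p_T^\top\boldsymbol M\tilde{\boldsymbol z}+\xi,\qquad S-\mathbb ES=-\tilde{\boldsymbol a}'^\top\boldsymbol M\boldsymbol p_C-\boldsymbol q_T^\top\boldsymbol M\tilde{\boldsymbol z}'+\xi', \tag{4}$$
*where $\mathbb E\xi^2+\mathbb E\xi'^2\le C\|\boldsymbol M\|_F^2$. If also $\boldsymbol M\boldsymbol 1=\boldsymbol 0$, then with $D:=\sum_iM_{ii}q_{T,i}p_{C,i}$,*
$$\mathbb ER=\psi D+\boldsymbol p_T^\top\boldsymbol M\boldsymbol p_C,\qquad \mathbb ES=D+\boldsymbol p_T^\top\boldsymbol M\boldsymbol p_C, \tag{5}$$
$$\operatorname{Var}R+\operatorname{Var}S\le C\big(\|\boldsymbol M\|_F^2+|\boldsymbol M\boldsymbol p_T|^2+|\boldsymbol M\boldsymbol p_C|^2\big). \tag{6}$$

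**Proof of Lemma A.1.** Let $i^*$ be the partner of $i$. Since $a_iz_i=0$,
$$R=-\boldsymbol a^\top\boldsymbol M\boldsymbol z+\tfrac12\sum_iM_{ii^*}a_iz_{i^*}.$$
Substitute $\boldsymbol a=\boldsymbol p_T+\tilde{\boldsymbol a}$ and $\boldsymbol z=\boldsymbol q_C+\tilde{\boldsymbol z}$ in the first term. This gives (4), where $\xi$ is the centered version of $-\tilde{\boldsymbol a}^\top\boldsymbol M\tilde{\boldsymbol z}+\frac12\sum_iM_{ii^*}a_iz_{i^*}$.

Group the terms of $\xi$ by the one or two pairs that they involve. Distinct pairs are independent, and a term that involves two pairs has conditional mean zero given either one. The groups are therefore uncorrelated. The second moment of each group is at most $C$ times the sum of the squared entries of $\boldsymbol M$ that appear in it. Hence $\mathbb E\xi^2\le C\|\boldsymbol M\|_F^2$. The argument for $S$ is the same.

For $i\ne j$ we have $\mathbb P(W_i=1,W_j=-1)=1/d_{ij}$. Therefore
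$$\mathbb ER=-\sum_{i\ne j}M_{ij}p_{T,i}q_{C,j}=\psi D-\boldsymbol p_T^\top\boldsymbol M\boldsymbol q_C,\qquad \mathbb ES=-\sum_{i\ne j}M_{ij}q_{T,i}p_{C,j}=D-\boldsymbol q_T^\top\boldsymbol M\boldsymbol p_C .$$
If $\boldsymbol M\boldsymbol 1=\boldsymbol 0$, then $\boldsymbol M\boldsymbol q_C=-\boldsymbol M\boldsymbol p_C$ and $\boldsymbol M\boldsymbol q_T=-\boldsymbol M\boldsymbol p_T$. This gives (5), and hence (3). Inequality (6) follows from (4) and the independence of the pairs. ∎

## A.2 Proof of Main Result

We use Lemmas A.2 and A.3, which are stated and proved at the end of this section. From its definition, $\rho$ is nondecreasing and satisfies
$$N^{-1/2}\le\rho(b)\le N^{-1/2}+b,\qquad \rho(tb)\le t\rho(b)\quad(t\ge1). \tag{7}$$

**Part (i).** Lemma A.3 supplies an estimator $\hat\beta_k$ for each $k$. It remains to choose $k$ from the data.

Let $\bar\tau:=\mathbb E[\boldsymbol W^\top\boldsymbol Y]/N=\sum_i(p_{T,i}-p_{C,i})/(2N)$. By (1), $c_1|\beta|\le|\bar\tau|\le|\beta|$ for a known $c_1=c_1(L)>0$. Put
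$$b_*:=\max(|\bar\tau|,N^{-1/2}),\qquad \hat b:=\max(|\boldsymbol W^\top\boldsymbol Y|/N,\ N^{-1/2}).$$
The sum $\boldsymbol W^\top\boldsymbol Y$ consists of $n$ independent terms in $[-1,1]$, so $\mathbb E(\hat b-b_*)^2\le1/N$. Also $\rho(b_*)\le2\rho(|\beta|)$ by (7).

Let $k(b)$ be the smallest minimizer in the definition of $\rho(b)$. Let $\tilde b$ be the smallest integer power of 2 that is at least $\hat b$. Define $\hat\beta$ as $\hat\beta_{k(\tilde b)}$ truncated to $[-2\hat b/c_1,\,2\hat b/c_1]$.

On the event $b_*/2\le\hat b\le2b_*$, the truncation interval contains $\beta$, so truncation does not increase the error. On this event $\tilde b$ is one of three fixed numbers $b\in[b_*/2,4b_*)$. Each of them satisfies $|\beta|\le2b/c_1$, so Lemma A.3 and (7) give
$$\mathbb E(\hat\beta_{k(b)}-\beta)^2\le C\rho(b)^2\le C\rho(b_*)^2 .$$
Off this event, $|\hat\beta-\beta|\le(2\hat b+b_*)/c_1\le C|\hat b-b_*|$. Adding the four contributions,
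$$\mathbb E(\hat\beta-\beta)^2\le C\rho(b_*)^2+C/N\le C\rho(b_*)^2\le C\rho(|\beta|)^2 .$$

Now take $\hat I:=\hat\beta\pm C'\rho(\hat b)$. By Chebyshev's inequality, each of the following holds with probability at least $1-\alpha/2$:
$$|\hat\beta-\beta|\le C\rho(b_*),\qquad b_*\le\hat b+\sqrt{2/(\alpha N)}\le(1+\sqrt{2/\alpha})\,\hat b .$$
By (7), $\hat I$ is valid when $C'$ is large enough. Finally, $\mathbb E\rho(\hat b)\le\rho(b_*)\,\mathbb E[1+\hat b/b_*]\le3\rho(b_*)$, which bounds the expected length.

**Part (ii).** Put $b:=|\beta_0|$ and $\Delta:=\epsilon\rho_0$, where $\epsilon\in(0,1/2)$ is a small constant. Let $\beta_1:=\beta_0+\Delta$ if $\beta_0\ge0$, and $\beta_1:=\beta_0-\Delta$ otherwise. For small $\epsilon$ we have $|\beta_1|\le L$. Write $\psi_j:=e^{\beta_j}$.

Call subject $i$ *isolated* if $b\delta_i^2>\rho_0/2$, and let $k$ be the number of other subjects. If $k\ge1$, then $\rho_0\le k^{-1/2}+b\delta_{(k)}^2\le k^{-1/2}+\rho_0/2$. So in all cases
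$$k\le4/\rho_0^2. \tag{8}$$

We first show that an isolated subject with odds ratio $\psi_0$ is an exact mixture of two nearby subjects with odds ratio $\psi_1$. Let $(p_T,p_C)$ be its risks under $(f_0,\beta_0)$. A point $(u,v)\in(0,1)^2$ has odds ratio $\psi_1$ exactly when
$$H(u,v):=u(1-v)-\psi_1v(1-u)=0 .$$
Put $\mu_T:=p_T+\psi_1q_T$ and $\mu_C:=q_C+\psi_1p_C$. The gradient of $H$ at $(p_T,p_C)$ is $(\mu_C,-\mu_T)$. Consequently
$$H(p_T\pm t\mu_T,\ p_C\pm t\mu_C)=(\psi_0-\psi_1)q_Tp_C+(\psi_1-1)\,t^2\mu_T\mu_C .$$
Both signs give zero when
$$t^2=\frac{\psi_1-\psi_0}{\psi_1-1}\cdot\frac{q_Tp_C}{\mu_T\mu_C}.$$
The right side is positive and at most $C\Delta/b$. Because $i$ is isolated, this is at most $C\epsilon\delta_i^2$. For small $\epsilon$ both points thus stay bounded away from the boundary of the unit square. They have the form (1), with effect $\beta_1$ and baselines $f_0(\boldsymbol x_i)+y_i^\pm$. The baseline is the average of the two logits, so $|y_i^\pm|\le C\sqrt\epsilon\,\delta_i$.

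Choose $y_i=y_i^+$ or $y_i^-$ by independent fair coins for the isolated subjects, and put $y_i=0$ for the others. By Lemma A.2(a), for small $\epsilon$ every realization of $\boldsymbol y$ is interpolated by some $g$ with $\|g\|_s\le L/2$. Thus $(f_0+g,\beta_1)\in\Theta$. Let $\mathbb P_1$ be the resulting mixture law of the data, and let $\mathbb P_0$ be the law under $(f_0,\beta_0)$.

Under any design, the likelihood is a factor free of the parameters times one Bernoulli factor for each enrolled subject. It is therefore affine in each subject's pair of risks. Averaging over the independent coins shows that $\mathbb P_1$ is the law of the data when each subject has its averaged risks.

For isolated subjects the averaged risks are exactly those under $\mathbb P_0$. For the other $k$ subjects, each of the two logits is shifted by $\Delta/2$ in absolute value. A logit shift $u$ costs at most $u^2/8$ in Kullback–Leibler divergence. The data are a function of the potential outcomes and independent randomness, so by (8)
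$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2k\Delta^2/32\le\epsilon^2/4 .$$
By Pinsker's inequality the total variation distance is at most $\epsilon$.

A valid interval covers $\beta_1$ with $\mathbb P_1$-probability at least $1-\alpha$. It therefore covers both $\beta_0$ and $\beta_1$ with $\mathbb P_0$-probability at least $1-2\alpha-\epsilon$. Taking $\epsilon\le(1-2\alpha)/2$ gives the bound on expected length. For any estimator,
$$\mathbb E_0(\hat\beta-\beta_0)^2+\mathbb E_1(\hat\beta-\beta_1)^2\ge(1-\epsilon)\Delta^2/4,$$
which gives the bound on mean squared error.

**Part (iii).** With the new $\rho_0$, call $i$ isolated if $\delta_i>\rho_0/2$. Then (8) holds as before. Put $\Delta:=\epsilon\rho_0$ and $\beta_1:=\beta_0+\Delta$. Let $y_i:=-\Delta w_i/2$ for isolated subjects and $y_i:=0$ otherwise. Then $|y_i|\le\epsilon\delta_i$, so Lemma A.2(a) again gives $(f_0+g,\beta_1)\in\Theta$. The observed outcome of an isolated subject has the same law under both parameters. The rest of the argument is unchanged. ∎

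The lemmas rely on the following published theorem.

**Finiteness theorem** (Fefferman, 2005a,b). *There are an integer $\kappa\ge2$ and a constant $A\ge1$, depending only on $s$ and $p$, with the following property. Let $y$ be a real function on a finite set $E\subset\mathbb R^p$. Suppose that on every subset of at most $\kappa$ points, $y$ agrees with some $g$ having $\|g\|_s\le1$. Then $y$ agrees on all of $E$ with some $g$ having $\|g\|_s\le A$.*

This is the theorem for the space $C^{\ell,\omega}(\mathbb R^p)$ with modulus $\omega(t)=t^{s-\ell}$. For $s\le1$ it holds in any metric space with $\kappa=2$ and $A=1$, by the extension of McShane (1934) followed by truncation to $[-1,1]$. This gives the last sentence of Theorem 3.1.

**Lemma A.2.**

*(a) If $|y_i|\le\epsilon\delta_i$ for all $i$, then $\boldsymbol y=\boldsymbol g$ for some $g$ with $\|g\|_s\le2A\kappa\epsilon$.*

*(b) For each $i$ there is a vector $\boldsymbol u^{(i)}$, with at most $\kappa$ nonzero entries and with $u^{(i)}_i=1$, such that $|\boldsymbol g^\top\boldsymbol u^{(i)}|\le A\delta_i\|g\|_s$ for all $g$.*

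*(c) For $4\kappa\le k\le N$ there is an orthogonal projection $\boldsymbol M_k$, of rank between $k/(4\kappa)$ and $k$, such that $\boldsymbol M_k\boldsymbol 1=\boldsymbol 0$ and*
$$|\boldsymbol M_k\boldsymbol g|^2\le kA^2\delta_{(k)}^2\|g\|_s^2\quad\text{for all }g .$$

**Proof of Lemma A.2.** For a set $J$ of subjects, let $\|\boldsymbol y\|_J$ be the infimum of $\|g\|_s$ over all $g$ with $g(\boldsymbol x_i)=y_i$ for $i\in J$. Write $\|\boldsymbol y\|_{\rm all}$ when $J$ contains all subjects. The finiteness theorem says that
$$\|\boldsymbol y\|_{\rm all}\le A\max_{|J|\le\kappa}\|\boldsymbol y\|_J . \tag{9}$$
If $\delta_i>0$, the $i$th coordinate vector satisfies $\|\boldsymbol e_i\|_{\rm all}=1/\delta_i$.

*Part (a).* For $|J|\le\kappa$, the triangle inequality gives
$$\|\boldsymbol y\|_J\le\sum_{i\in J,\ \delta_i>0}|y_i|/\delta_i\le\kappa\epsilon .$$
Now apply (9).

*Part (b).* If $\boldsymbol x_i=\boldsymbol x_j$ for some $j\ne i$, take $\boldsymbol e_i-\boldsymbol e_j$. Otherwise $\delta_i>0$. By (9), some $J$ with $|J|\le\kappa$ has $\|\boldsymbol e_i\|_J\ge1/(A\delta_i)$, and this forces $i\in J$. After repeated covariate values are deleted from $J$, the function $\|\cdot\|_J$ is a norm on $\mathbb R^J$. The Hahn–Banach theorem gives a linear functional of norm one whose value at $\boldsymbol e_i$ is $\|\boldsymbol e_i\|_J$. Dividing its coefficients by $\|\boldsymbol e_i\|_J$ gives $\boldsymbol u^{(i)}$.

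*Part (c).* Take $k$ subjects with the smallest $\delta_i$. Join two of them, $i$ and $j$, if $u^{(i)}_j\ne0$ or $u^{(j)}_i\ne0$. This graph has at most $k(\kappa-1)$ edges. By Turán's theorem it has an independent set $J$ with $|J|\ge k/(2\kappa)$.

Let $\boldsymbol U$ have columns $\boldsymbol u^{(i)}$, $i\in J$. The rows of $\boldsymbol U$ indexed by $J$ form an identity matrix, so $\boldsymbol U^\top\boldsymbol U\succeq\boldsymbol I$. Let $\boldsymbol M_k$ project onto the vectors in the column space of $\boldsymbol U$ that are orthogonal to $\boldsymbol 1$. Its rank is at least $|J|-1\ge k/(4\kappa)$. By (b),
$$|\boldsymbol M_k\boldsymbol g|^2\le\boldsymbol g^\top\boldsymbol U(\boldsymbol U^\top\boldsymbol U)^{-1}\boldsymbol U^\top\boldsymbol g\le|\boldsymbol U^\top\boldsymbol g|^2\le kA^2\delta_{(k)}^2\|g\|_s^2 .\qquad∎$$

**Lemma A.3.** *Under any block design and for every $k\le N$, there is an estimator $\hat\beta_k$ such that*
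$$\mathbb E(\hat\beta_k-\beta)^2\le C(k^{-1}+\beta^2\delta_{(k)}^4)\quad\text{on }\Theta .$$

**Proof of Lemma A.3.** Let $\delta_0>0$ be a small constant. If $k<4\kappa$ or $\delta_{(k)}>\delta_0$, then $\hat\beta_k:=0$ satisfies the bound.

Otherwise let $R$ and $S$ be computed from $\boldsymbol M_k$. Lemma A.2(c) gives
$$|\boldsymbol M_k\boldsymbol p_T|^2+|\boldsymbol M_k\boldsymbol p_C|^2\le Ck\delta_{(k)}^2,\qquad\text{and hence}\qquad|\boldsymbol p_T^\top\boldsymbol M_k\boldsymbol p_C|\le Ck\delta_{(k)}^2 .$$
The diagonal of $\boldsymbol M_k$ is nonnegative and sums to its rank, so $D\ge ck$. Also $\|\boldsymbol M_k\|_F^2\le k$. For small $\delta_0$, equations (5) and (6) yield
$$\mathbb ES\ge ck,\qquad \operatorname{Var}S\le Ck,\qquad \mathbb E(R-\psi S)^2\le C(k+k^2\beta^2\delta_{(k)}^4).$$

If $S>0$, let $\hat\beta_k$ be the logarithm of $R/S$ after truncation to $[e^{-L},e^L]$. Otherwise let $\hat\beta_k:=0$. When $S\ge\mathbb ES/2$, we have $|\hat\beta_k-\beta|\le C|R-\psi S|/k$. The complementary event has probability at most $C/k$ by Chebyshev's inequality, and on it the error is at most $2L$. ∎

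## A.3 Proofs of the Remarks

**Remark 3.1.** Let $r$ be the $k$th smallest $r_i$. Join subjects at distance at most $r$, and discard isolated vertices. At least $k$ vertices remain, and they can be partitioned into stars with at least two vertices each. Pairing within stars gives at least $k/3$ disjoint pairs of length at most $2r$.

The greedy pairs of length at most $2r$ form a maximal matching among all pairs of such length. There are therefore at least $k/6$ of them.

Let $\boldsymbol M$ project onto the within-pair differences of the first $\lceil k/6\rceil$ greedy pairs. Then $|\boldsymbol M\boldsymbol g|^2\le Ck\delta_{(k)}^2\|g\|_s^2$, and $R/S$ is (2) computed on those pairs. The proof of Lemma A.3 applies. No smallness of $\delta_{(k)}$ is needed, because $\boldsymbol p_T^\top\boldsymbol M\boldsymbol p_C\ge0$ here. ∎

**Remark 3.2.** We may assume $k_0:=\lfloor2n_0/\kappa\rfloor\ge1$. Enroll the supports of $\boldsymbol u^{(i)}$ for the $k_0$ smallest $\delta_i$, and fill the remaining places arbitrarily. By Lemma A.2(b), these $k_0$ subjects have interpolation errors at most $A\delta_i$ within the enrolled set. The function $\rho$ of the enrolled set is therefore at most $k_0^{-1/2}+A^2\rho(b)$, and Theorem 3.1(i) gives the upper bound.

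For the lower bound, Theorem 3.1(ii) gives the term $\rho$. The term $n_0^{-1/2}$ follows by comparing $(f_0,\beta_0)$ with $(f_0,\beta_0+\epsilon n_0^{-1/2})$. By the chain rule, their divergence is at most $\epsilon^2$ when at most $2n_0$ outcomes are observed. ∎

**Remark 3.3.** For $k\ge4\kappa$, the estimator $\boldsymbol Y^\top\boldsymbol M_k\boldsymbol Y/\operatorname{rank}\boldsymbol M_k$ has bias at most $C\delta_{(k)}^2$ and variance at most $C/k$, by Lemma A.2(c). For smaller $k$, use zero.

For the lower bound, put $t^2:=\epsilon\rho(1)$ and call $i$ isolated if $\delta_i^2>\rho(1)/2$. Compare two hypotheses.

- In the first, $f=0$ and the errors have law $\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$.
- In the second, the errors are $\mathcal N(0,1)$, and $f$ takes independent values $\pm t$ at isolated subjects and zero at the rest. Lemma A.2(a) permits this for small $\epsilon$.

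The error variances differ by $t^2$. Isolated subjects have identical laws under the two hypotheses. As in (8), there are at most $4/\rho(1)^2$ other subjects. Each contributes a Kullback–Leibler divergence no larger than its chi-squared divergence, $\cosh(t^2)-1\le t^4$. The total is at most $4\epsilon^2$, and we conclude as in part (ii). ∎

## A.4 Proof of Theorem 4.1

Let $h$ be the side of a small cube. Taylor's theorem and $p<4s$ give
$$|(\boldsymbol I-\boldsymbol P)\boldsymbol p_T|^2+|(\boldsymbol I-\boldsymbol P)\boldsymbol p_C|^2\le CNh^{2s}=o(\sqrt N),\qquad \|\boldsymbol P\|_F^2=\operatorname{tr}\boldsymbol P=o(N). \tag{10}$$
Each $\boldsymbol M_G$ is an orthogonal projection that annihilates $\boldsymbol 1$, and $\sum_G\boldsymbol M_G=\boldsymbol I-\boldsymbol P$.

Let $\omega_G$ be the value of $\omega$ at the true average risks in $G$. The function $\omega$ is bounded and Lipschitz on the truncation range, so $\mathbb E(\hat\omega_G-\omega_G)^2\le C/N_G$. Let $\boldsymbol\Omega$ be diagonal with $\Omega_{ii}:=\omega_G$ for $i\in G$. It commutes with $\boldsymbol P$.

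Write $\mathcal I=\frac12\sum_i\iota_i$, where $\iota_i=\omega(p_{T,i},p_{C,i})\,q_{T,i}p_{C,i}$. Since the large cubes shrink,
$$\max_i|\Omega_{ii}q_{T,i}p_{C,i}-\iota_i|\to0. \tag{11}$$

Put $U_G:=R(\boldsymbol M_G)-\psi S(\boldsymbol M_G)$. By (3) and (10), $\sum_G|\mathbb EU_G|=o(\sqrt N)$. By (6), the variances of $U_G$ and $S(\boldsymbol M_G)$ are at most $CN_G$. The Cauchy–Schwarz inequality then gives
$$\sum_G\mathbb E\big|(\hat\omega_G-\omega_G)(U_G-\mathbb EU_G)\big|\le CN^{1/4}.$$
Hence
$$\sum_G\hat\omega_GU_G=\sum_G\omega_G(U_G-\mathbb EU_G)+o_P(\sqrt N).$$

The statistics $R$ and $S$ are linear in $\boldsymbol M$ and ignore its diagonal. Therefore
$$\sum_G\omega_GU_G=R(-\boldsymbol\Omega\boldsymbol P)-\psi S(-\boldsymbol\Omega\boldsymbol P).$$
Apply (4) with $\boldsymbol M=-\boldsymbol\Omega\boldsymbol P$. By (10), the remainders are $o_P(\sqrt N)$, and $\boldsymbol P$ may be replaced by $\boldsymbol I$ in the linear terms at the same cost. Thus
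$$\sum_G\hat\omega_GU_G=\sum_i\Omega_{ii}\big(a_iq_{C,i}+z_ip_{T,i}-\psi a_i'p_{C,i}-\psi z_i'q_{T,i}\big)+o_P(\sqrt N).$$
The tildes have been dropped because each bracket has mean zero. Using $p_{T,i}q_{C,i}=\psi q_{T,i}p_{C,i}$, the $i$th bracket equals
$$2\psi\,q_{T,i}p_{C,i}\,\frac{W_i(Y_i-\pi_i)}{\pi_i(1-\pi_i)},\qquad \pi_i:=\mathbb E[Y_i\mid W_i].$$
These terms are bounded, uncorrelated, and independent across pairs. By (11), the weighted sum has variance $2\psi^2\sum_i\iota_i+o(N)=4\psi^2\mathcal I+o(N)$. Since $\mathcal I\asymp N$, Lindeberg's theorem gives
$$\frac{\sum_G\hat\omega_GU_G}{2\psi\sqrt{\mathcal I}}\xrightarrow{d}\mathcal N(0,1).$$

Next consider $\sum_G\hat\omega_GS(\boldsymbol M_G)$. Replacing $S(\boldsymbol M_G)$ by its mean, and then $\hat\omega_G$ by $\omega_G$, costs $O_P(\sum_G\sqrt{N_G})=o_P(N)$. By (5), (10) and (11), the result is $2\mathcal I+o(N)$. So $\hat{\mathcal I}/\mathcal I\to1$ in probability. With probability tending to one, $\hat\beta_*$ is well defined and
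$$e^{\hat\beta_*}-\psi=\frac{\sum_G\hat\omega_GU_G}{2\hat{\mathcal I}} .$$
The delta method gives the stated limit.

For the last claim, write $\nu_T:=p_Tq_T$ and $\nu_C:=p_Cq_C$, viewed as functions of $\boldsymbol x$. Put $g:=(\nu_C-\nu_T)/(2\nu_T+2\nu_C)$. This is a smooth function of $f$, so $\|g\|_s\le C$. At an interior point, $(f+tg,\beta+t)\in\Theta$ for small $|t|$. The Fisher information for $t$ at zero is
$$\sum_i\tfrac12\left\{\nu_{T,i}(g_i+\tfrac12)^2+\nu_{C,i}(g_i-\tfrac12)^2\right\}=\frac12\sum_i\frac{\nu_{T,i}\nu_{C,i}}{\nu_{T,i}+\nu_{C,i}}=\mathcal I .\qquad∎$$

## A.5 Proof of Theorem 4.2

Let $Q$ be the dimension of the space of polynomials of degree at most $\ell$ on $\mathbb R^p$. In this section $h:=N^{-1/p}$.

**Part (a).** We may assume $N\ge2Q$. Partition $[0,1]^p$ into at most $N/(2Q)$ cubes of side at most $Ch$. Any $Q+1$ subjects in one cube carry a nonzero coefficient vector $\boldsymbol u$ that annihilates these polynomials. Scale it so that an entry of largest absolute value is $u_i=1$.

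Suppose that $\|g\|_s\le1$ and that $g$ vanishes at all subjects other than $i$. Subtracting a Taylor polynomial gives $|g(\boldsymbol x_i)|=|\boldsymbol u^\top\boldsymbol g|\le Ch^s$. So each cube has at most $Q$ subjects with $\delta_i>Ch^s$. It follows that $\delta_{(n)}\le Ch^s$, and the choice $k=n$ gives the upper bound.

On a regular grid, a bump of radius $ch$ shows that $\delta_i\ge ch^s$ for every $i$. This gives the matching lower bound.

**Part (b).** If $p\le4s$, the claim follows from (a) and (7). Let $p>4s$, and define $t$ and $\rho_N$ by
$$\rho_N:=(Nt^p)^{-1/2}=(h^st^{s_1})^2 .$$
Then $t\to0$, $Nt^p\to\infty$ and $\rho_N=N^{-2(s+s_1)/(p+4s_1)}$. We prove two claims.

1. With probability tending to one, at least $cNt^p$ subjects have $\delta_i\le Ch^st^{s_1}$.
2. For each $i$, $\mathbb P(\delta_i\le h^st^{s_1})\le Ct^p$.

The first claim gives $\rho(b)=O_P(\rho_N)$. By the second claim and Markov's inequality, the number $K$ of subjects with $\delta_i^2\le\rho_N$ is $O_P(\rho_N^{-2})$. Every $k$ satisfies either $k\le K$ or $\delta_{(k)}^2>\rho_N$. Hence $\rho_N/\rho(b)=O_P(1)$.

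*Claim 1.* Choose $Q$ points in the open unit cube on which polynomial interpolation of degree at most $\ell$ is unique. Surround them with disjoint balls, small enough that the interpolation matrix has a uniformly bounded inverse for any choice of one point from each ball.

Partition $[0,1]^p$ into equal cells of side between $h$ and $2h$, and copy the balls into each cell by rescaling. Call a cell *good* if it holds exactly $Q+2$ subjects, of whom $Q$ lie one in each ball and the other two, $i$ and $j$, lie within $th$ of each other. Each cell is good with probability at least $ct^p$.

By the multinomial formula, the probability that two given cells are both good is at most $1+C/N$ times the product of their probabilities. Chebyshev's inequality now shows that at least $cNt^p$ cells are good, with probability tending to one.

In a good cell, suppose that $\|g\|_s\le1$ and that $g$ vanishes at all subjects other than $i$. If $s\le1$, then $|g(\boldsymbol x_i)|\le(th)^s$. If $s>1$, the Taylor polynomial of $g$ at the center of the cell is $O(h^s)$ at the $Q$ points in the balls. Its gradient is therefore $O(h^{s-1})$ on the cell, and so is the gradient of $g$. Thus $|g(\boldsymbol x_i)|=|g(\boldsymbol x_i)-g(\boldsymbol x_j)|\le Cth^s$.

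*Claim 2.* For $s\le1$ the event is $r_i\le th$, which has probability at most $CN(th)^p=Ct^p$.

Let $s>1$, so that $p\ge5$, and put $m:=\lceil s\rceil$. Let $r$ be the smaller of $h$ and the distance from $\boldsymbol x_i$ to its $(m+1)$th nearest neighbor. Write the other covariates in the open ball of radius $r$ around $\boldsymbol x_i$ as $\boldsymbol x_i+r\boldsymbol y_j$, $j=1,\dots,m'$. Here $m'\le m$ and $|\boldsymbol y_1|\le\dots\le|\boldsymbol y_{m'}|<1$.

Fix a smooth $\chi$ supported in the open unit ball, with $\chi(\boldsymbol 0)=1$. The affine function $\lambda_j(\boldsymbol y):=|\boldsymbol y_j|-\boldsymbol y^\top\boldsymbol y_j/|\boldsymbol y_j|$ has bounded coefficients and vanishes at $\boldsymbol y_j$. With $\boldsymbol y=(\boldsymbol x-\boldsymbol x_i)/r$, the function
$$g(\boldsymbol x):=r^s\chi(\boldsymbol y)\prod_j\lambda_j(\boldsymbol y)$$
satisfies $\|g\|_s\le C$ and vanishes at every other subject.

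If $m'\ge2$, let $\varphi$ be the angle between $\boldsymbol y_1$ and $\boldsymbol y_2$. The line through these two points lies at distance
$$\frac{|\boldsymbol y_1||\boldsymbol y_2|\sin\varphi}{|\boldsymbol y_1-\boldsymbol y_2|}\ge\frac{|\boldsymbol y_1|\sin\varphi}{2}$$
from the origin. We may replace $\lambda_1\lambda_2$ by one affine function of unit gradient that vanishes on this line and equals that distance at the origin. The better of the two choices gives
$$\delta_i\ge c\,r^s\,\Gamma,\qquad \Gamma:=|\boldsymbol y_1|\,\max(|\boldsymbol y_2|,\sin\varphi)\prod_{j\ge3}|\boldsymbol y_j| .$$
Here $\Gamma:=|\boldsymbol y_1|$ if $m'=1$, and $\Gamma:=1$ if $m'=0$.

For $1\le m'\le m$ and $u>0$, we claim that the ordered tuples with $\Gamma\le u$ have Lebesgue measure at most $Cu^p$. This is clear for $m'=1$. For $m'\ge2$, integrate over $\boldsymbol y_1$ in polar coordinates and use
$$\int_0^\pi\frac{\sin^{p-2}\varphi}{\max(x,\sin\varphi)^p}\,d\varphi\le\frac Cx\qquad(0<x\le1).$$
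The result is at most $Cu^p|\boldsymbol y_2|^{-1}\prod_{j\ge3}|\boldsymbol y_j|^{-p}$. Integrating over $|\boldsymbol y_2|\le|\boldsymbol y_3|$ turns this into $Cu^p|\boldsymbol y_3|^{-1}\prod_{j\ge4}|\boldsymbol y_j|^{-p}$. Continuing in this way leaves $Cu^p\int_{|\boldsymbol y|\le1}|\boldsymbol y|^{-1}d\boldsymbol y\le Cu^p$, as claimed.

The event $\delta_i\le h^st$ implies $\Gamma\le Ct(h/r)^s$. If $m'=0$, then $r=h$ almost surely, and this inequality fails for small $t$. Otherwise, almost surely, either $r=h$, or $r<h$ and $m'=m$. A union bound over the identities of the neighbors gives
$$\mathbb P(\delta_i\le h^st)\le C\sum_{m'=1}^m(Nh^p)^{m'}t^p+CN^{m+1}\int_0^hr^{p-1}\,r^{pm}\,t^p(h/r)^{sp}\,dr\le Ct^p .$$
The last step uses $Nh^p=1$ and $m+1>s$. ∎

## A.6 Proof of Theorem 4.3

Let $R_0$ and $S_0$ be the numerator and denominator of (2). In this section we do not condition on a pairing. For two subjects in the same block, $\mathbb P(W_i=1,W_j=-1)=n_B/(4n_B-4)$. The algebra that gave (5), applied with $\boldsymbol M=\boldsymbol\Sigma_B$, yields
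$$\mathbb E[\psi S_0-R_0]=\frac{\psi-1}4\,\boldsymbol p_T^\top\boldsymbol\Sigma_B\boldsymbol p_C=\frac{\psi-1}{4(n_B-1)}\sum_b\ \sum_{i<j\text{ in block }b}(p_{T,i}-p_{T,j})(p_{C,i}-p_{C,j}).$$
For $f(\boldsymbol x)=x^{(l)}$, each product is at least $c(x_i^{(l)}-x_j^{(l)})^2$. Summing over $l$ gives at least $c|\boldsymbol x_i-\boldsymbol x_j|^2\ge c(r_i^2+r_j^2)/2$. Hence some $l$ satisfies $\mathbb E[\psi S_0-R_0]\ge cN\bar r^2$.

Since $\|\boldsymbol\Sigma_B\|\le2$, each cell count has variance at most $Cn_B$. Each count is also at most $n_B$, so a product of two counts has variance at most $Cn_B^3$. Blocks are independent, and therefore $\operatorname{Var}(\psi S_0-R_0)\le CN$.

By Chebyshev's inequality, $\psi S_0-R_0\ge cN\bar r^2/2$ with probability at least $1-C/(N\bar r^4)$. On this event $0<S_0\le N$, so $\hat\psi_{MH}\le\psi-c\bar r^2/2$. Taking logarithms gives the first assertion.

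For random covariates, the expected fraction of subjects with $r_i\le tN^{-1/p}$ is at most $Ct^p$ for every $t>0$. Markov's inequality gives $N^{-2/p}/\bar r^2=O_P(1)$. When $p\ge5$, it follows that $\sqrt N\,\bar r^2\to\infty$ in probability, which proves the second assertion. ∎
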